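# The optimal rate of normal approximation for log-rank statistics in event-driven group-sequential designs with multiple endpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Oncology trials often test progression-free survival (PFS) and overall survival (OS) at analyses triggered by event counts, so that one endpoint is analysed at a date determined by the other. Danzer, Rufibach, Beyersmann and Schmidt (2025) proved that the four log-rank statistics of such a design are asymptotically jointly normal under the strict null hypothesis. Their theorem gives no rate.

Under regularity conditions that hold in standard illness-death models, we prove that the approximation error with $n$ patients is $O(n^{-1/2})$, uniformly over convex sets. This holds for any fixed number of endpoints and event-driven analyses, and for any configuration of true and false hypotheses. The bound persists when critical values are computed from the estimated covariance matrix. Closed testing procedures therefore control the family-wise error rate (FWER) in the strong sense up to $O(n^{-1/2})$.

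The rate of the normal approximation is optimal, and the event-driven cutoff alone can force it. We compute the leading bias caused by the cutoff. In a Markov illness-death model, the OS statistic can be exactly symmetric at every fixed date, yet lie at distance of order $n^{-1/2}$ from the symmetric laws at a PFS-driven date.

## 1 Introduction

Progression is observed earlier than death, so a confirmatory cancer trial commonly schedules an interim analysis after a given number of PFS events and a final analysis after a given number of deaths. Both endpoints may be tested on both occasions. The statistics are correlated, and a closed testing procedure (Marcus et al., 1976) can use this correlation to improve on the Bonferroni correction (Anderson et al., 2022). Such a procedure spends the whole significance level. It keeps no reserve against errors in the normal approximation, which makes their size relevant.

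The joint limit law of log-rank statistics for dependent endpoints is due to Wei and Lachin (1984) and, for repeated analyses, to Lin (1991). Sellke and Siegmund (1983) treated a single endpoint monitored by its own information, and Rühl et al. (2023) studied event-driven censoring through counting process intensities.

The closest work is Danzer et al. (2025). Their Theorem 1 gives joint asymptotic normality for PFS and OS at two event-driven cutoffs under the strict null hypothesis, and their Theorem 2 gives a consistent covariance estimator. They leave further endpoints and analyses to future research. Sørensen et al. (2026) subsequently obtained an asymptotically linear representation under arbitrary alternatives at one event-driven cutoff, with a centring evaluated at that random cutoff.

These results provide no rates. Higher-order theory exists for the Cox model under ordinary random censoring (Gu, 1992; Tu et al., 2005), and Aronowitz and Bartroff (2023) bound the normal approximation error for group-sequential maximum likelihood estimators. We know of no rate for cutoffs driven by another endpoint, even under the strict null hypothesis.

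The usual argument replaces each cutoff by its limit. About $\sqrt n$ events fall between the two dates, so this changes a statistic by roughly $n^{-1/4}$. A similar loss is familiar for random sums (Landers and Rogge, 1976).

We avoid it by conditioning on the blinded data. This fixes the cutoffs, and the score representation of Peto and Peto (1972) makes the statistics linear in independent treatment labels. A conditional normal approximation then turns the indicator of a convex set into a smooth function. For smooth functions, a leave-one-out argument shows that the random cutoffs cost only $n^{-1/2}$. Conditioning on blinded data that carry information about treatment was used by Posch and Proschan (2012) and Żebrowska et al. (2016) to study worst-case sample size reassessment.

Section 2 presents the joint distribution and its error bound. Section 3 applies them to closed testing, and Section 4 treats illness-death models. Sections 5 and 6 cover practical issues and limitations. Formal statements and proofs are in the Supplementary Material.

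## 2 Joint distribution of the test statistics

Let $\mathcal E$ be a finite set of endpoints. A patient's record $O$ consists of a recruitment date $R\ge0$, an arm $Z\in\{0,1\}$, a drop-out time $C$ and positive event times $(T_E)_{E\in\mathcal E}$. The $n$ records are independent with common law $P$. Put $X_E=T_E\wedge C$ and $\Delta_E=1\{T_E\le C\}$. The event date is $D_E=R+T_E$ if $\Delta_E=1$, and $D_E=\infty$ otherwise. Let $F_E(t)=\mathbb P[D_E\le t]$. At calendar time $t$ we observe
$$X_E(t)=X_E\wedge(t-R)_+,\qquad \Delta_E(t)=1\{D_E\le t\}.$$

Analysis $j\in\{1,\dots,J\}$ is triggered by an endpoint $E_j$. Its cutoff $A_j$ is the $d_j$-th smallest of the dates $D_{E_j,i}$, where $d_j=\lceil r_jn\rceil$. The pairs $\ell=(E,j)$ for which $E$ is tested at analysis $j$ form a set $\mathcal L$.

Let $N_{E,i}(t,s)=\Delta_{E,i}(t)1\{X_{E,i}\le s\}$ and $Y_{E,i}(t,s)=1\{X_{E,i}(t)\ge s\}$, with sums $N_E$ and $Y_E$. Write $\hat\mu_E(t,s)$ for the proportion of the risk set with $Z=1$, and $\hat\Lambda_E(t,ds)=N_E(t,ds)/Y_E(t,s)$. The population versions are
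$$\mu_E(s)=\mathbb P[Z=1\mid X_E\ge s],\qquad \Lambda_E(ds)=\frac{\mathbb P[X_E\in ds,\ \Delta_E=1]}{\mathbb P[X_E\ge s]}.$$
We use the residuals
$$M_{E,i}(t)=\Delta_{E,i}(t)-\Lambda_E(X_{E,i}(t)),$$
$$\xi_{E,i}(t)=\int(Z_i-\mu_E(s))\{N_{E,i}(t,ds)-Y_{E,i}(t,s)\Lambda_E(ds)\}.$$
The second is the score residual of Lin and Wei (1989). Substituting $\hat\mu_E$ and $\hat\Lambda_E$ gives $\hat M_{E,i}$ and $\hat\xi_{E,i}$. The log-rank statistic is
$$U_E(t)=\frac1{\sqrt n}\sum_i\int(Z_i-\hat\mu_E(t,s))N_{E,i}(t,ds)=\frac1{\sqrt n}\sum_iZ_i\hat M_{E,i}(t).\tag{1}$$
Its drift is $\theta_E(t)=\mathbb E\,\xi_E(t)$. Finally, let $\pi$ be the conditional probability of $Z=1$ given the blinded record $(R,(X_E,\Delta_E)_{E\in\mathcal E})$.

We assume that there are dates $t_j$ with $F_{E_j}(t_j)=r_j$ and a constant $K\ge1$ such that the following hold with $I_j=[t_j-1/K,\,t_j+1/K]$.

**(A1)** $R$ is independent of $(Z,C,(T_E)_E)$. Each $T_E$ has a continuous distribution and is independent of $C$ given $Z$. Also, $\Lambda_E\le K$ on each $I_j$.

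**(A2)** Each $F_E$ is $K$-Lipschitz on each $I_j$. On $I_j$, the function $F_{E_j}$ has values in $[1/K,1-1/K]$ and derivative at least $1/K$ almost everywhere.

**(A3)** For each $\ell=(E,j)\in\mathcal L$ there is $\kappa_\ell\in[-K,K]$ with
$$|\theta_E(a)-\theta_E(t_j)-\kappa_\ell(F_{E_j}(a)-r_j)|\le K(a-t_j)^2,\qquad a\in I_j.$$

**(A4)** With $\mathbf M=(M_E(t_j))_{(E,j)\in\mathcal L}$, the eigenvalues of $\mathbf V=\mathbb E[\pi(1-\pi)\mathbf M\mathbf M^\top]$ are at least $1/K$.

The dependence between endpoints and the drop-out distribution may differ between arms. The statistics use all follow-up, including times at which the risk set is nearly empty.

Define
$$\zeta_\ell(a)=\xi_E(a)-\theta_E(a)-\kappa_\ell\{\Delta_{E_j}(a)-F_{E_j}(a)\}.$$
Let $\mathbf U=(U_E(A_j))$ and $\boldsymbol\theta=(\theta_E(t_j))$, and let $\boldsymbol\Sigma$ be the covariance matrix of $(\zeta_\ell(t_j))$, all indexed by $\mathcal L$. Our main result, Theorem 1, states that for $\mathbf G\sim\mathcal N(0,\boldsymbol\Sigma)$,
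$$\sup_{B\text{ convex}}\big|\mathbb P[\mathbf U-\sqrt n\,\boldsymbol\theta\in B]-\mathbb P[\mathbf G\in B]\big|\le\frac c{\sqrt n},\tag{2}$$
where $c$ depends only on $K$, $J$ and $|\mathcal E|$. The term containing $\kappa_\ell$ accounts for the drift accumulated between $t_j$ and $A_j$. Jonker and Teerenstra (2023) found an analogous term for the Kaplan–Meier estimator.

Let $H_{0,E}$ be the hypothesis that $T_E$ has the same distribution in both arms. Under $H_{0,E}$, the process $\xi_E$ is a martingale in its own filtration. Thus $\theta_E\equiv0$, condition (A3) holds with $\kappa_\ell=0$, and
$$\operatorname{Cov}(\xi_E(t),\xi_E(t'))=\sigma_E^2(t\wedge t'),\qquad \sigma_E^2(t):=\mathbb E[\Delta_E(t)\mu_E(X_E)(1-\mu_E(X_E))].$$
For PFS and OS under both null hypotheses, $\boldsymbol\Sigma$ is therefore the matrix of Danzer et al. (2025). If $Z$ is independent of the rest of the record, then $\mathbf V=\boldsymbol\Sigma$, and (A4) just requires this matrix to be nonsingular.

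Let the vector $\hat{\boldsymbol\gamma}$ collect all event proportions $n^{-1}\sum_i\Delta_{E,i}(A_j)$ and, for pairs in $\mathcal L$, the two kinds of covariance estimates used by Danzer et al.:
$$\frac1n\int\hat\mu_E(A_j,s)(1-\hat\mu_E(A_j,s))N_E(A_j,ds),\qquad \frac1n\sum_i\hat\xi_{E,i}(A_j)\hat\xi_{E',i}(A_{j'}).$$
Its population version $\boldsymbol\gamma$ has entries $F_E(t_j)$, $\sigma_E^2(t_j)$ and $\mathbb E[\xi_E(t_j)\xi_{E'}(t_{j'})]$. Theorem 2 extends (2) to boundaries that are locally Lipschitz functions of $\hat{\boldsymbol\gamma}$.

Theorem 3 isolates the effect of the cutoff. Define a density $\beta$ on $I_j$ by
$$\beta(u)\,du=\mathbb E[1\{D_{E_j}<u\}\,\xi_E(du)].\tag{3}$$
This is the drift contributed by patients who have already had the triggering event. Under $H_{0,E}$, the statistic has mean zero at each fixed date in $I_j$. If $\beta$ and $F_{E_j}'$ are continuous at $t_j$, however,
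$$\sqrt n\,\mathbb E\,U_E(A_j)\longrightarrow-\frac{\beta(t_j)}{F_{E_j}'(t_j)}.\tag{4}$$
Whenever this limit is nonzero, the order in (2) is attained.

## 3 Controlling the type I error rate in a closed group-sequential procedure

For $\mathcal I\subseteq\mathcal E$, the test of $\bigcap_{E\in\mathcal I}H_{0,E}$ uses a set $\mathcal L_{\mathcal I}$ of pairs $(E,j)$ with $E\in\mathcal I$. It rejects if
$$U_E(A_j)\le q_{\mathcal I,\ell}(\hat{\boldsymbol\gamma})\quad\text{for some }\ell=(E,j)\in\mathcal L_{\mathcal I}.$$
Standardisation is absorbed into the boundary. Under this intersection hypothesis, $\boldsymbol\Sigma$ is a function of $\boldsymbol\gamma$, and the boundaries are calibrated by
$$\mathbb P[G_\ell\le q_{\mathcal I,\ell}(\boldsymbol\gamma)\text{ for some }\ell]=\alpha.$$
The closed procedure rejects $H_{0,E}$ only when all intersections involving $E$ have been rejected.

Take $\mathcal I$ to be the set of endpoints whose null hypotheses are true, and suppose it is nonempty. Assume (A1), (A2) and (A4) with $\mathcal L=\mathcal L_{\mathcal I}$, and that $\mathbf q_{\mathcal I}$ is Lipschitz near $\boldsymbol\gamma$. Condition (A3) is automatic. Any false rejection requires rejection of this intersection, whose acceptance region is an orthant. Theorem 2 gives
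$$\mathrm{FWER}\le\mathbb P\Big[\bigcap_{E\in\mathcal I}H_{0,E}\text{ is rejected}\Big]=\alpha+O(n^{-1/2}).\tag{5}$$
Treatment may affect the endpoints outside $\mathcal I$, including those that trigger the analyses.

The Lipschitz condition covers the inflated boundaries of Anderson et al. (2022) and Danzer et al. (2025). Omit statistics on which no level is spent, and suppose the remaining levels are positive and are constants or continuously differentiable functions of the information fractions. These fractions are ratios of entries of $\hat{\boldsymbol\gamma}$. Each inflation factor solves an equation for a nonsingular normal orthant probability. The equation is continuously differentiable in all its arguments and has nonzero derivative in the factor. The implicit function theorem, applied one analysis at a time, gives the Lipschitz property.

## 4 Illness-death models

### 4.1 Verification of the assumptions

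Suppose each arm follows a time-homogeneous Markov illness-death model with positive intensities $\lambda_{01},\lambda_{02},\lambda_{12}$. Let recruitment be uniform on an interval starting at zero, let drop-out be independent and exponential, and let $0<\mathbb P[Z=1]<1$. Both PFS and OS are tested at analyses with limiting dates $0<t_1<t_2$.

The functions $F_E$ and $\theta_E$ are convolutions of the recruitment distribution function with smooth functions on $[0,\infty)$. They have locally Lipschitz derivatives, and $F_E'>0$ on $(0,\infty)$. Hence (A1)–(A3) hold for some $K$, with $\kappa_\ell=\theta_E'(t_j)/F_{E_j}'(t_j)$.

The laws of the blinded record in the two arms are equivalent, so $0<\pi<1$ almost surely. For (A4), suppose $v^\top\mathbf M=0$ almost surely. Consider patients recruited before $t_1$ with no drop-out before $t_2$. Their progression and death dates have a positive density on $\{R<u_1<u_2\}$. When the date of event $E$ crosses $t_j$, the component $M_E(t_j)$ jumps and the other three vary continuously. Each entry of $v$ must therefore vanish.

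### 4.2 A bias caused by the cutoff

Now let allocation be balanced and choose $\rho_0>\rho_1>\rho>0$. In arm $z$ put
$$\lambda_{01}=\rho_z-\rho,\qquad\lambda_{02}=\rho,\qquad\lambda_{12}=\rho_{1-z}.$$
PFS is exponential with rate $\rho_z$, so treatment prolongs it. The Laplace transform of OS is
$$\frac{\rho}{p+\rho_z}+\frac{(\rho_z-\rho)\rho_{1-z}}{(p+\rho_z)(p+\rho_{1-z})}=\frac{\rho p+\rho_0\rho_1}{(p+\rho_0)(p+\rho_1)}$$
in both arms, so $H_{0,\mathrm{OS}}$ holds. Exchanging the labels preserves the law of the OS data and changes the sign of $U_{\mathrm{OS}}(t)$. This statistic is thus exactly symmetric for every $n$ and every fixed $t$.

Let the analysis be triggered by PFS. Since $\theta_{\mathrm{OS}}\equiv0$, the drift (3) is minus the drift among progression-free patients, who die at rate $\rho$. With $H$ the distribution function of $R$, $S_C$ the drop-out survival function and $s=u-r$, we obtain
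$$\beta(u)=\frac14\int_0^u(e^{-\rho_1s}-e^{-\rho_0s})(\lambda_{\mathrm{OS}}(s)-\rho)\,S_C(s)\,H(dr).$$
For $s>0$, the OS hazard $\lambda_{\mathrm{OS}}(s)$ is a proper mixture of $\rho$ and a larger rate. Hence $\beta$ is positive and continuous. By Theorems 1 and 3, the OS statistic at the PFS-driven cutoff has a negative bias of order $n^{-1/2}$, and its distance from the normal limit is of exactly that order.

## 5 Practical issues

### 5.1 Choice of the triggering endpoint

The leading bias (4) vanishes if an endpoint triggers its own analysis, or if PFS is tested at an OS-driven cutoff. In both cases $\xi_E$ is constant after the triggering event. It also vanishes if $Z$ is independent of the rest of the record. Simulations with identical arms therefore cannot reveal it.

### 5.2 Power calculations

The constant in (2) is uniform over all laws satisfying the assumptions with the same $K$. One approximation thus covers null, local and fixed alternatives. By inclusion–exclusion, the probability of any pattern of boundary crossings is a signed sum of orthant probabilities whose boundaries are maxima of the original ones. Theorem 2 approximates each with error $O(n^{-1/2})$, without proportional hazards.

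## 6 Discussion

Event-driven cutoffs leave the classical rate $n^{-1/2}$ intact, although they can contribute a term of that order. The rate requires stronger assumptions than convergence alone, notably a positive rate of triggering events at each cutoff and the nondegeneracy condition (A4).

We have considered simple randomisation and unweighted, unstratified statistics. The constants are not evaluated, so (5) does not replace simulation for a small trial. The lower bound concerns the unstandardised statistic. Standardisation can add a term of the same order, so the sign of (4) alone does not determine whether a test is liberal.

# Supplementary Material

## A Technical appendix

Assume (A1) and (A2) throughout. We write $x\lesssim y$ if $x\le cy$ with $c$ depending only on $K$, $J$ and $|\mathcal E|$. The notation $P\phi$ means $\int\phi\,dP$, and $\|\cdot\|_p$ is the $L^p$ norm. We may take $n$ large enough that $2\le d_j\le n-1$.

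We clip each $A_j$ to $I_j$. By (A2) and Hoeffding's inequality, all cutoffs are interior to their intervals outside an event of exponentially small probability. The statistics below are bounded by powers of $n$, so this event affects none of our bounds and will be ignored.

When an endpoint $E$ and an analysis $j$ are fixed, we drop these indices. The symbols $D$ and $F$ then refer to the *triggering* endpoint $E_j$. Let $H$ be the distribution function of $R$ and put $y(a,s)=\mathbb P[X(a)\ge s]$. Independence of $R$ gives, for $s>0$,
$$\begin{gathered}y(a,s)=\mathbb P[X\ge s]H(a-s),\qquad \mathbb E N_i(a,ds)=y(a,s)\Lambda(ds),\\ \mathbb E[Y_i(a,s)(Z_i-\mu(s))]=0.\end{gathered}\tag{6}$$
The variation of $\Delta_E$, $M_E$ and $\xi_E$ between $a,b\in I_j$ is at most
$$\omega_E(a,b)=|\Delta_E(b)-\Delta_E(a)|+|\Lambda_E(X_E(b))-\Lambda_E(X_E(a))|.$$
By (6),
$$\omega_E(a,b)\lesssim1,\qquad P\omega_E(a,b)=2|F_E(b)-F_E(a)|\lesssim|b-a|.\tag{7}$$

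Conditioning on a cutoff perturbs the sampling distribution, and we need terminology for this. For $\eta\ge1$, an *$\eta$-sample* consists of at most $n$ independent records. One may be an arbitrary fixed record. The others have laws $P_i$ satisfying, as measures,
$$P_i\lesssim P,\qquad\Big|\sum_iP_i-nP\Big|\lesssim\eta\sqrt n\,P.$$
For $a\in I$, an *$(a,m)$-sample* consists of $m$ records from $P(\cdot\mid D\le a)$ and $n-1-m$ from $P(\cdot\mid D>a)$, all independent. By (A2) it is an $\eta_m$-sample, where
$$\eta_m=1+|m-nF(a)|/\sqrt n.$$
This remains true after deleting a record, adding a fixed record, or both.

**Lemma 1.** *Fix an analysis and put $\eta=1+\sqrt n|A-t|$.*

*(i) Every moment of $\eta$ is bounded uniformly in $n$. Let $A^-$ and $A^+$ be the clipped $(d-1)$-th and $d$-th smallest of $D_2,\dots,D_n$. Then $A$ is the median of $A^-,D_1,A^+$, and*
$$\|A^\pm-t\|_2\lesssim n^{-1/2},\qquad\|A^+-A^-\|_2\lesssim n^{-1},\qquad n\,\mathbb E[F(A^+)-F(A^-)]\to1.$$

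*(ii) Given an interior value $A=a$ and the triggering record $O_*$, the other records form an $(a,d-1)$-sample up to order, and $\eta_{d-1}\lesssim\eta$. Moreover, $\mathbb E[\psi(O_*);A\text{ interior}]\lesssim\sqrt n\,P\psi$ for $\psi\ge0$.*

*(iii) If jointly measurable functions $\phi_a$ satisfy $|\phi_a|\lesssim1$ and $P|\phi_a|\lesssim|a-t|$, then $\|\sum_i(\phi_A(O_i)-P\phi_A)\|_2\lesssim n^{1/4}$.*

*Proof.* The median identity follows by inserting $D_1$ among the other dates. Generate the $D_i$ from uniform variables by the quantile transformation. The clipped quantile function is $K$-Lipschitz and maps $r$ to $t$. The rest of (i) follows from the beta distributions of uniform order statistics and spacings. In particular, a spacing of $n-1$ uniform variables has mean $1/n$.

There are almost surely no ties in $I$. Patient $i$ triggers the analysis at $a$ exactly when $D_i=a$ and $d-1$ other dates are smaller. This gives the conditional law in (ii), and (A2) gives $\eta_{d-1}\lesssim\eta$. Given $O_i$ with $D_i\in I$, the probability of triggering is a binomial point probability, which is $\lesssim n^{-1/2}$. Summing over $i$ proves (ii).

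Under the conditioning in (ii), the sum in (iii) has variance $\lesssim n|a-t|\le\eta\sqrt n$. Its mean has absolute value $\lesssim1+\eta\sqrt n|a-t|\lesssim\eta^2$. Now apply (i). ∎

The next lemma shows that smooth expectations are affected much less by the cutoffs than the statistics themselves. Let $\bar\zeta_\ell$ be $\zeta_\ell$ with $Z$ replaced by $\pi$. Since $\zeta_\ell$ is affine in $Z$, this is its conditional expectation given the blinded record.

**Lemma 2.** *Assume (A3) and let $\phi$ be $\zeta$ or $\bar\zeta$. For $\mathbf a=(a_j)$ put $\phi(\mathbf a)=(\phi_\ell(a_j))_{\ell=(E,j)\in\mathcal L}$ and $\mathbf W_\phi(\mathbf a)=n^{-1/2}\sum_i\phi_i(\mathbf a)$. Then*
$$\|\mathbf W_\phi(\mathbf A)-\mathbf W_\phi(\mathbf t)\|_2\lesssim n^{-1/4}.$$
*If $\mathbf G_\phi\sim\mathcal N(0,\operatorname{Cov}\phi(\mathbf t))$ and $h\in C^3$, then*
$$|\mathbb Eh(\mathbf W_\phi(\mathbf A))-\mathbb Eh(\mathbf G_\phi)|\lesssim[h]\,n^{-1/2},$$
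*where $[h]=|\nabla h(0)|+\sup|\nabla^2h|+\sup|\nabla^3h|$.*

*Proof.* Each component of $\phi$ is bounded and centred at every date. By (7), its expected oscillation over a subinterval of $I_j$ is $\lesssim$ the length of that subinterval. Lemma 1(iii) gives the first claim.

Write $\mathbf W=\mathbf W_\phi$. Taylor's formula and exchangeability yield
$$\mathbb Eh(\mathbf W(\mathbf A))-\mathbb Eh(\mathbf W(\mathbf t))=\sqrt n\,\mathbb E[\nabla h(\mathbf W(\mathbf t))^\top(\phi_1(\mathbf A)-\phi_1(\mathbf t))]+O([h]n^{-1/2}).$$
Let $\mathbf W'$ be $\mathbf W(\mathbf t)$ without its first summand. The triple $(\mathbf W',\mathbf A^-,\mathbf A^+)$ is independent of patient 1. The oscillation bound and Lemma 1(i) give $\mathbb E|\phi_1(\mathbf A)-\phi_1(\mathbf t)|\lesssim n^{-1/2}$. Since $|\mathbf W(\mathbf t)-\mathbf W'|\lesssim n^{-1/2}$, replacing $\mathbf W(\mathbf t)$ by $\mathbf W'$ on the right costs $O([h]n^{-1/2})$.

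Next replace $\phi_1(\mathbf A)$ by $\phi_1(\mathbf A^+)$. Conditioning on the other patients bounds the cost by a constant times
$$\sqrt n\,\mathbb E\big[|\nabla h(\mathbf W')|\,|\mathbf A^+-\mathbf A^-|\big]\lesssim[h]n^{-1/2}.$$
The remaining expectation is zero, because $\phi_1$ is centred at every date. Finally, Lindeberg's replacement argument for bounded independent vectors gives $|\mathbb Eh(\mathbf W(\mathbf t))-\mathbb Eh(\mathbf G_\phi)|\lesssim[h]n^{-1/2}$. ∎

We turn to the nonlinear part of the statistic. For a sample of any size, let $\mathcal R(a)$ be the unnormalised log-rank statistic minus $\sum_i\xi_i(a)$. Direct calculation gives
$$\mathcal R(a)=-\sum_i\int(\hat\mu(a,s)-\mu(s))\{N_i(a,ds)-Y_i(a,s)\Lambda(ds)\}.\tag{8}$$

**Lemma 3.** *Fix an endpoint and $a\in I$. Add a fixed record $o$, with $(Z,X(a),\Delta(a))=(z,x,\delta)$, to an $\eta$-sample. Let $\varepsilon(o)$ be the sum of the absolute values of*
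$$\hat M(o)-M(o),\qquad\hat\xi(o)-\xi(o),\qquad\delta(\hat\mu(a,x)-\mu(x)),$$
*computed at date $a$ in the enlarged sample, and of the change in $\mathcal R(a)$. Then $\mathbb E\varepsilon(o)^2\lesssim\eta^6w_a(o)$ for deterministic functions with*
$$w_a\lesssim1,\qquad Pw_a\lesssim n^{-1},\qquad P\sup_{a\in I}w_a\lesssim n^{-3/4}.$$

*Proof.* Suppress $a$. Let $N$, $Y$ and $Y^\circ=\sum_iY_i(Z_i-\mu)$ refer to the sample without $o$, and put
$$\nu=1+ny,\qquad e=\frac{1+|Y^\circ|+|Y-ny|}{1+Y}.$$
On $(0,x]$, the function $b=z-\hat\mu$ of the enlarged sample equals $z-\mu-(Y^\circ+z-\mu)/(1+Y)$. Hence $|b|\le1$ and $|b-(z-\mu)|\le e$. Adding $o$ changes the unnormalised log-rank statistic by
$$\delta b(x)-\int_0^x\frac{b\,dN}{Y}.$$
Also,
$$\hat\xi(o)=\delta b(x)-\frac{\delta b(x)}{1+Y(x)}-\int_0^x\frac{b\,dN}{1+Y},$$
and $\hat M(o)$ is the same expression with $1$ in place of $b$. Where $Y\ge1$, both $1/Y$ and $1/(1+Y)$ are within $2e/\nu$ of $1/\nu$. Therefore
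$$\varepsilon(o)\lesssim\delta e(x)+\int_0^x\frac e\nu\,dN+\sum_{g\in\{1,z-\mu\}}\Big|\int_0^xg\Big(\frac{dN}\nu-d\Lambda\Big)\Big|.\tag{9}$$

At fixed $s$, the variables $Y^\circ$ and $Y$ are sums of bounded independent terms with total variance $\lesssim ny$. By (6), the means of $Y^\circ$ and $Y-ny$ are $O(1+\eta\sqrt n\,y)$. The numerator of $e$ thus has $L^4$ norm $\lesssim\eta\sqrt\nu$. Chernoff's bound $\mathbb P[Y\le\mathbb EY/2]\le\exp(-\mathbb EY/8)$ gives
$$\|(1+Y)^{-1}\|_4\lesssim(1+\mathbb EY)^{-1}\lesssim\eta^2/\nu.$$
For the last step, either $\eta/\sqrt n$ is small enough that $\mathbb EY\ge ny/2$, or $\nu\le1+n\lesssim\eta^2$. Consequently,
$$\|e(s)\|_2\lesssim\eta^3\nu(s)^{-1/2}.\tag{10}$$

Since $\nu$ is nonincreasing, a fixed record in the sample contributes $O(\eta^3/\nu(x))$ in $L^2$ to the integrals in (9). We now omit it from $N$.

Expand the square of the first integral as a sum over single patients and pairs. Deleting a patient changes $e$ by at most a factor 6 in either direction. In each term we may therefore delete the one or two patients concerned from $e$, integrate over their records using independence and (6), and restore them. The Cauchy–Schwarz inequality, (10) and $\Lambda(x)\le K$ give
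$$\mathbb E\Big(\int_0^x\frac e\nu\,dN\Big)^2\lesssim\int_0^x\frac{\|e\|_2^2}{\nu^2}\,ny\,d\Lambda+\Big(\int_0^x\frac{\|e\|_2}\nu\,ny\,d\Lambda\Big)^2\lesssim\eta^6\int_0^x\frac{d\Lambda}\nu.$$
Each remaining integral in (9) is a sum of independent terms. Its variance is $\lesssim\int_0^xd\Lambda/\nu$, and its absolute mean is
$$\lesssim\int_0^x\frac{1+\eta\sqrt n\,y}{\nu}\,d\Lambda\lesssim\eta\Big(\int_0^x\frac{d\Lambda}\nu\Big)^{1/2}.$$
This proves the moment bound with
$$w_a(o)=\frac\delta{\nu(x)}+\int_0^x\frac{d\Lambda}\nu+\frac1{\nu(x)^2}\lesssim\frac1{\nu(x)}.$$

The variable $y(a,X(a))$ is stochastically at least uniform on $[0,1]$. Together with (6), this yields
$$Pw_a\le2\int\frac y\nu\,d\Lambda+\int_0^1\frac{du}{(1+nu)^2}\lesssim\frac1n.$$
Finally, put $S(s)=\mathbb P[X\ge s]$. By (6), $y(a,X(a))\ge S(X)H(R)$ for every $a$. The two factors are independent and stochastically at least uniform. Thus
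$$P\sup_aw_a\lesssim\int_0^1\!\!\int_0^1(nuv)^{-3/4}\,du\,dv\lesssim n^{-3/4}.\qquad∎$$

We can now evaluate the remainders at the random cutoff. Let $\varepsilon_i$ be the quantity of Lemma 3 at $a=A$, with $o=O_i$ and the other patients as the sample.

**Lemma 4.** *For each endpoint and analysis:*

*(i) $\mathbb E\sum_i\varepsilon_i^2\lesssim1$.*

*(ii) $\|\mathcal R(a)\|_2\lesssim1$ for fixed $a\in I$, and $\mathbb E|\mathcal R(A)|\lesssim1$.*

*(iii) For a fixed law satisfying $H_{0,E}$, we have $\mathbb E\mathcal R(a)=0$ for $a\in I$, and $\mathbb E|\mathcal R(A)-\mathcal R(t)|\to0$.*

*Proof.* (i) Condition as in Lemma 1(ii). By Lemma 3, the triggering patient contributes $O(\eta^6)$ and each other patient $O(\eta^6/n)$. Apply Lemma 1(i).

(ii) First take a fixed date and $k\in\{n-1,n\}$ independent records with law $P$. The Efron–Stein inequality bounds $\operatorname{Var}\mathcal R(a)$ by the sum of the mean squared changes caused by deleting one record. By Lemma 3, this is $\lesssim1$.

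Where patient 1 is at risk,
$$\hat\mu-\mu=\frac{Y^\circ+Z_1-\mu}{1+Y},$$
with $Y^\circ$ and $Y$ computed from the others. The part containing $Y^\circ$ contributes zero to the mean of (8), by independence and (6). Hence
$$\mathbb E\mathcal R(a)=-k\int\mathbb E[(1+Y)^{-1}]\;\mathbb E[(Z_1-\mu)(dN_1-Y_1d\Lambda)].$$
The first factor is at most $1/(ky)$. The second has absolute value at most $y\,d\Lambda$ and vanishes under $H_{0,E}$. This proves the claims for fixed dates in (ii) and (iii).

Let $\Psi$ be $\mathcal R(a)$ or $\mathcal R(a)-\mathcal R(t)$, and let $g(m)=\mathbb E|\Psi|$ in an $(a,m)$-sample. Samples for $m$ and $m+1$ can be built by adding one record to the same $n-2$ records. Lemma 3, used at both dates if necessary, gives $|g(m+1)-g(m)|\lesssim\eta_m^3n^{-1/2}$. Thus
$$g(d-1)\le g(m)+c\,n^{-1/2}|m-d+1|(\eta_m+\eta_{d-1})^3.\tag{11}$$
If $m$ is binomial with parameters $n-1$ and $F(a)$, the sample is an ordinary sample from $P$, up to order. The average $\bar g$ of $g(m)$ is therefore $\lesssim1$. Averaging (11) gives $g(d-1)\lesssim\eta_{d-1}^4$. Adding the triggering record by Lemma 3, we obtain
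$$\mathbb E[|\Psi|\mid A=a]\lesssim\eta^4.\tag{12}$$
This completes (ii).

(iii) Under $H_{0,E}$, formula (8) is a sum of integrals with respect to orthogonal counting process martingales in follow-up time, with all $(R_i,Z_i)$ known initially. The predictable integrands are $-(\hat\mu(a,s)-\mu(s))Y_i(a,s)$.

For $a<b$, condition on the two nested risk sets at $s$, of sizes $k\le k'$. Their members have independent Bernoulli$(\mu(s))$ labels. If $k'>0$, the sum of squared differences between the integrands for $a$ and $b$ has conditional mean
$$\mu(1-\mu)(1\{k>0\}+1-2k/k')\le1-k/k'.$$
Since $\mathbb E[k/k'\mid k']=H(a-s)/H(b-s)$, for every sample size
$$\mathbb E(\mathcal R(b)-\mathcal R(a))^2\le\int_{\{H(b-s)>0\}}\Big(1-\frac{H(a-s)}{H(b-s)}\Big)\Lambda(ds).$$
As $a,b\to t$, the integrand, including its indicator, tends to zero outside a countable set. Since $\Lambda$ is continuous, the integral tends to zero.

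Take $\Psi=\mathcal R(a)-\mathcal R(t)$ and fix $u,\epsilon>0$. Uniformly over $|a-t|\le u/\sqrt n$, we now have $\bar g\to0$. On the same range, the central limit theorem keeps the binomial probability of $|m-d+1|\le\epsilon\sqrt n$ bounded away from zero for large $n$. Averaging (11) over these $m$ gives
$$g(d-1)\le o(1)+c\,\epsilon(1+u+\epsilon)^3.$$
As $\epsilon$ is arbitrary, $g(d-1)\to0$ uniformly on that range. By Lemmas 1 and 3, adding the triggering record contributes at most a constant times
$$\mathbb E\big[\eta^3\sup_aw_a(O_*)^{1/2}\big]\lesssim(\sqrt n\,n^{-3/4})^{1/2}\to0.$$
By (12) and Lemma 1(i), the event $|A-t|>u/\sqrt n$ contributes $O(1/u)$. Let $u\to\infty$. ∎

Put $\hat{\mathbf M}_i=(\hat M_{E,i}(A_j))_{(E,j)\in\mathcal L}$ and
$$\mathbf V_n=\frac1n\sum_i\pi_i(1-\pi_i)\hat{\mathbf M}_i\hat{\mathbf M}_i^\top,\qquad L_i=1+\max_{(E,j)\in\mathcal L}\hat\Lambda_E(A_j,X_{E,i}(A_j)).$$
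The estimated residuals of patient $i$ are bounded by $L_i$, whatever the treatment labels.

**Lemma 5.** *Almost surely $\sum_iL_i^3\lesssim n$. Moreover,*
$$\big\|1\wedge|\mathbf V_n-\mathbf V|\big\|_2+\big\|1\wedge|\hat{\boldsymbol\gamma}-\boldsymbol\gamma|\big\|_2\lesssim n^{-1/2}.$$

*Proof.* For each pair $(E,j)$, order the observed times, placing events first in ties. Event times are almost surely distinct. At the $k$-th time, the Nelson–Aalen estimator is at most
$$\sum_{m=n-k+1}^n\frac1m\le1+\log\frac n{n-k+1}.$$
The first claim follows from $\int_0^1(1-\log u)^3du<\infty$.

Now let $\varepsilon_i$ and $\omega_i$ denote the sums, over all $(E,j)$, of the errors in Lemma 4(i) and of $\omega_{E,i}(A_j,t_j)$. Every entry of $\mathbf V_n$ and $\hat{\boldsymbol\gamma}$ is an average over patients. Replacing estimates by population quantities and cutoffs by their limits changes its $i$-th term by $O(\varepsilon_i+\varepsilon_i^2+\omega_i)$. What remains is an average of bounded independent variables with the required mean.

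Both $n^{-1}\sum_i\varepsilon_i$ and $1\wedge n^{-1}\sum_i\varepsilon_i^2$ have second moment at most $n^{-1}\mathbb E\sum_i\varepsilon_i^2\lesssim n^{-1}$. Finally, (7) and Lemma 1(i),(iii) give $\|n^{-1}\sum_i\omega_i\|_2\lesssim n^{-1/2}$. ∎

We use Theorem 2.1 of Shao and Zhang (2022). Let $Z_1,\dots,Z_n$ be independent. Let $\mathbf v_i$ be a centred $\mathbb R^p$-valued function of $Z_i$, such that $\mathbf S=\sum_i\mathbf v_i$ has identity covariance. Suppose $\mathbf T$ is a function of all the $Z_i$, that $\Gamma\ge|\mathbf T-\mathbf S|$, and that $\Gamma_i$ is independent of $Z_i$. Then the distance over convex sets between the law of $\mathbf T$ and the standard normal law is at most
$$259\sqrt p\sum_i\mathbb E|\mathbf v_i|^3+2\,\mathbb E[|\mathbf S|\Gamma]+2\sum_i\mathbb E[|\mathbf v_i|\,|\Gamma-\Gamma_i|].\tag{13}$$

**Theorem 1.** *Under (A1)–(A4), with $\mathbf G\sim\mathcal N(0,\boldsymbol\Sigma)$,*
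$$\sup_{B\text{ convex}}\big|\mathbb P[\mathbf U-\sqrt n\,\boldsymbol\theta\in B]-\mathbb P[\mathbf G\in B]\big|\lesssim n^{-1/2}.$$
*For a fixed law, convergence in distribution holds without (A4).*

*Proof.* Exactly $d_j$ triggering events have occurred at $A_j$. For $\ell=(E,j)$, the definitions therefore give
$$\begin{aligned}U_E(A_j)-\sqrt n\,\theta_E(t_j)={}&W_{\zeta,\ell}(\mathbf A)+\frac{\mathcal R_E(A_j)+\kappa_\ell(d_j-nr_j)}{\sqrt n}\\&+\sqrt n\{\theta_E(A_j)-\theta_E(t_j)-\kappa_\ell(F_{E_j}(A_j)-r_j)\}.\end{aligned}$$
By (A3) and Lemmas 1(i) and 4(ii),
$$\mathbb E|\mathbf U-\sqrt n\,\boldsymbol\theta-\mathbf W_\zeta(\mathbf A)|\lesssim n^{-1/2}.\tag{14}$$
Lemma 2 now gives convergence in distribution.

Let $\mathcal G$ be generated by the blinded records. It determines $\mathbf A$, $\hat{\mathbf M}_i$ and $\mathbf V_n$. Given $\mathcal G$, the $Z_i$ are independent Bernoulli$(\pi_i)$ variables. By (1),
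$$\mathbf U-\sqrt n\,\boldsymbol\theta=\mathbf m_n+\frac1{\sqrt n}\sum_i(Z_i-\pi_i)\hat{\mathbf M}_i,\qquad\mathbf m_n=\mathbb E[\mathbf U\mid\mathcal G]-\sqrt n\,\boldsymbol\theta.$$

By Lemma 5, $|\mathbf V_n-\mathbf V|\le1/(2K)$ outside an event of probability $O(1/n)$. When this inequality holds, apply (13) conditionally with $\Gamma=\Gamma_i=0$ and
$$\mathbf v_i=n^{-1/2}\mathbf V_n^{-1/2}(Z_i-\pi_i)\hat{\mathbf M}_i.$$
As $|\mathbf v_i|\lesssim L_i/\sqrt n$, Lemma 5 shows that the conditional law of $\mathbf U-\sqrt n\,\boldsymbol\theta$ is within $O(n^{-1/2})$ of $\mathcal N(\mathbf m_n,\mathbf V_n)$ over convex sets. By Pinsker's inequality and (A4), replacing $\mathbf V_n$ by $\mathbf V$ costs $O(|\mathbf V_n-\mathbf V|)$ in total variation. Taking expectations gives
$$\mathbb P[\mathbf U-\sqrt n\,\boldsymbol\theta\in B]=\mathbb Eh_B(\mathbf m_n)+O(n^{-1/2}),\qquad h_B(x)=\mathcal N(x,\mathbf V)(B).\tag{15}$$

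Differentiating the normal density shows that the first three derivatives of $h_B$ are $\lesssim1$, uniformly in $B$. Conditional Jensen's inequality applied to (14) gives $\mathbb E|\mathbf m_n-\mathbf W_{\bar\zeta}(\mathbf A)|\lesssim n^{-1/2}$. Thus Lemma 2 yields
$$\mathbb Eh_B(\mathbf m_n)=\mathbb Eh_B(\mathbf G_{\bar\zeta})+O(n^{-1/2}).$$
Since $\zeta(\mathbf t)-\bar\zeta(\mathbf t)=(Z-\pi)\mathbf M$, the law of total covariance gives $\operatorname{Cov}\bar\zeta(\mathbf t)+\mathbf V=\boldsymbol\Sigma$. Hence $\mathbb Eh_B(\mathbf G_{\bar\zeta})=\mathbb P[\mathbf G\in B]$. ∎

The covariance estimates depend on the treatment labels. For estimated boundaries we must therefore also control the last two terms of (13).

**Theorem 2.** *Assume (A1)–(A4). Let $\mathbf q$ be a measurable map into $\mathbb R^{\mathcal L}$ that is $K$-Lipschitz on the closed ball of radius $1/K$ around $\boldsymbol\gamma$. Then*
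$$\sup_{B\text{ convex}}\big|\mathbb P[\mathbf U-\sqrt n\,\boldsymbol\theta-\mathbf q(\hat{\boldsymbol\gamma})\in B]-\mathbb P[\mathbf G-\mathbf q(\boldsymbol\gamma)\in B]\big|\lesssim n^{-1/2}.$$

*Proof.* Translate $B$ so that $\mathbf q(\boldsymbol\gamma)=0$. Compose $\mathbf q$ with the projection onto the ball. By Lemma 5, this changes probabilities by $O(1/n)$.

In the conditional application of (13), now take
$$\mathbf T=\mathbf S-\mathbf V_n^{-1/2}\mathbf q(\hat{\boldsymbol\gamma}),\qquad\Gamma=K\sqrt{2K}\,(1\wedge|\hat{\boldsymbol\gamma}-\boldsymbol\gamma|).$$
Let $\Gamma_i$ be $\Gamma$ with $Z_i$ set to zero. After averaging over $\mathcal G$, the second term of (13) is $\lesssim\|\Gamma\|_2\lesssim n^{-1/2}$.

Changing $Z_i$ changes each $\hat\mu$ by at most $Y_i/Y$ and leaves $\hat\Lambda$ unchanged. Put
$$u_{ik}=\sum_{\ell\in\mathcal L}\int\frac{Y_i}Y\,(dN_k+Y_k\,d\hat\Lambda),$$
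where each summand uses the endpoint and cutoff of $\ell$. Then $\sum_ku_{ik}\lesssim L_i$ and $\sum_iu_{ik}\lesssim L_k$.

The change in any $\hat\xi_k$ is at most $u_{ik}+1\{k=i\}L_i$. The change in any $\int\hat\mu(1-\hat\mu)\,dN$ is at most $L_i$, and event counts do not change. Therefore
$$n|\Gamma-\Gamma_i|\lesssim L_i^2+\sum_ku_{ik}L_k.$$
The third term of (13) is at most a constant times
$$n^{-3/2}\Big\{\sum_iL_i^3+\sum_{i,k}u_{ik}(L_i^2+L_k^2)\Big\}\lesssim n^{-3/2}\sum_iL_i^3\lesssim n^{-1/2}.$$
So (15) also holds with $\mathbf q(\hat{\boldsymbol\gamma})$ subtracted on the left. The rest of the proof of Theorem 1 applies unchanged. ∎

It remains to prove the bias formula and the lower bound. The signed measure in (3) has a bounded density on $I_j$ by (7).

**Theorem 3.** *Fix a law satisfying (A1), (A2) and $H_{0,E}$. Suppose that $\beta$ and $f=F_{E_j}'$ have versions continuous at $t_j$. Then $\mathbb EU_E(a)=0$ for every fixed $a\in I_j$, whereas*
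$$\sqrt n\,\mathbb EU_E(A_j)\longrightarrow b:=-\beta(t_j)/f(t_j).$$
*If $b\ne0$, there is $c_0>0$ such that, for all large $n$, the law of $U_E(A_j)$ has Kolmogorov distance at least $c_0n^{-1/2}$ from every distribution symmetric about zero. In particular, the rate in Theorem 1 is optimal.*

*Proof.* Here $\zeta=\xi$ and $U(a)=W(a)+n^{-1/2}\mathcal R(a)$, where $W=W_\zeta$. Lemma 4(iii) gives the first claim and
$$\sqrt n\,\mathbb EU(A)=n\,\mathbb E\xi_1(A)+o(1).$$
By the median identity in Lemma 1(i),
$$\xi_1(A^+)-\xi_1(A)=\int_{(A^-,A^+]}1\{D_1<u\}\,\xi_1(du).$$
The pair $(A^-,A^+)$ is independent of patient 1. Hence $\mathbb E\xi_1(A^+)=0$ and
$$n\,\mathbb E\xi_1(A)=-n\,\mathbb E\int_{A^-}^{A^+}\frac\beta f\,dF.$$
The ratio $\beta/f$ is bounded and continuous at $t$, and $A^\pm\to t$ in probability. The variable $n\{F(A^+)-F(A^-)\}$ is bounded in $L^2$, and its mean tends to one. The right side therefore tends to $b$.

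For the lower bound, fix a smooth, odd, compactly supported function $\chi$ with $\chi(x)=x$ near zero. For $0<\epsilon\le1$ put $h(x)=\chi(\epsilon x)/\epsilon$ and $g(x)=h(x)-x$. Then $g$ is odd, $[g]\lesssim\epsilon$ and $|g'(x)|\lesssim1\wedge\epsilon|x|$. Lemma 2 gives
$$|\mathbb Eg(W(A))|\lesssim\epsilon n^{-1/2}.$$
Let $U'=W(A)+n^{-1/2}\mathcal R(t)$. Both $W(A)$ and $\mathcal R(t)$ are bounded in $L^2$, so
$$\mathbb E|g(U')-g(W(A))|\lesssim\epsilon n^{-1/2}.$$
By Lemma 4(iii), $\mathbb E|g(U(A))-g(U')|=o(n^{-1/2})$. Altogether,
$$\limsup_n\big|\sqrt n\,\mathbb Eh(U(A))-b\big|\lesssim\epsilon.$$

Fix $\epsilon$ so small that $|\mathbb Eh(U(A))|\ge|b|/(2\sqrt n)$ for all large $n$. The odd, bounded function $h$ has mean zero under every symmetric law. Integration by parts shows that the Kolmogorov distance from any such law is at least
$$\frac{|b|}{2\sqrt n\int|h'(x)|\,dx}.$$
Section 4.2 provides a law satisfying (A1)–(A4) with $b\ne0$, which proves optimality. ∎
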